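# Synthesis with Common Knowledge of Rationality for Turn-Based ω-Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational synthesis asks for a program that meets its specification whenever the surrounding agents behave rationally. In the usual formulation, the agents know the program and each other's strategies. Nakanishi, Takata and Seki replaced this assumption by common knowledge of rationality (CKR) and studied verification for positional strategies. We solve the synthesis problem for arbitrary pure strategies in turn-based games on finite graphs with ω-regular win/lose objectives. We prove that the strategy profiles compatible with CKR form an effectively regular tree language, both when epistemic models must be finite and when they may be infinite. We also prove that the iterated deletion of inferior profiles stops after finitely many rounds. Synthesis under CKR is therefore decidable for both kinds of models, and finite-memory programs suffice. For finite models, it is 2EXPTIME-complete for LTL objectives. For finite models and a fixed number of at least two players, it is PSPACE-complete for Muller objectives and in PTIME for Büchi objectives.

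## 1 Introduction

A graph game models several agents, each with her own objective, who move a token on a finite graph. Its main application is reactive synthesis. One player stands for the program, and a strategy of this player that enforces the specification is an implementation [2,3]. Classical synthesis treats the other players as hostile. *Rational synthesis* [4,5] requires the specification only when they act rationally. In its non-cooperative form, the program is announced and the other players answer with a Nash equilibrium (NE).

Nakanishi, Takata and Seki [1] objected that an NE presupposes knowledge of the other players' strategies. They proposed to assume only *common knowledge of rationality* (CKR), expressed by a finite Kripke model whose worlds carry strategy profiles. Their motivation was realizability, but their complexity results for CKR concern verification with positional strategies. Their framework raises the following question. Is there a program that meets the specification in every world where it runs and CKR holds, although the agents need not know which program it is?

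For arbitrary strategies, verification turns out to be simple: the plays compatible with CKR are exactly the NE outcomes (Corollary 1). This does not settle synthesis, which depends on the strategy *profiles* compatible with CKR (Example 2). A player who loses, although she could have won, is rational only if she considers possible another world in which her strategy wins. That world has its own losers, who need further worlds, and adjacent worlds share a whole infinite strategy. For some profiles this chain must be infinite (Example 1). The definition thus quantifies over sets of infinite trees, and tree automata do not apply to it directly.

In this paper, we show that the set of CKR profiles is nevertheless an effectively regular tree language. This holds in every turn-based game on a finite graph with ω-regular win/lose objectives and pure strategies, for any number of players. We prove it for the finite models of [1] and for arbitrary models. It follows that synthesis under CKR is decidable. For finite models and LTL objectives, it has the same complexity as classical synthesis. The main idea is to rebuild a model so that each further world is needed only deeper in the game tree, where finitely much information describes its effect.

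### Related work

The complexity of non-cooperative rational synthesis has been studied for NE [5,6,7] and for subgame-perfect equilibria [8]. In these works the environment responds to a known program.

The closest results concern admissibility. Berwanger [9] proved, for the games considered here, that iterated elimination of weakly dominated strategies terminates and leaves regular sets of strategies. Brenguier, Raskin and Sassolas [10] determined its complexity. Assume-admissible synthesis [11] also avoids an announcement of the program. These concepts delete individual strategies, so they produce product sets. The set of CKR profiles is in general not a product, and it contains every NE, including those with dominated strategies.

The deletion of inferior profiles and its epistemic meaning in finite games are due to Stalnaker [12] and to Bonanno and Nehring [13]. Like [1], we use Bonanno's version with pure strategies [14]. In general infinite games, CKR may need transfinitely many rounds of elimination [15,16]. Model checking common knowledge with perfect recall is undecidable in general [17]. The description of NE outcomes by punishments that we use is standard [6,18].

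### Outline

Sections 2 and 3 define graph games and epistemic models. Section 4 shows how to rebuild a model. Section 5 proves regularity, and Section 6 solves the synthesis problem. Table 1 lists the results, and Section 7 states what remains open.

**Table 1.** Results for turn-based games with ω-regular win/lose objectives

| | Finite models | Arbitrary models |
|---|---|---|
| Set of CKR profiles | effectively regular | effectively regular |
| Synthesis | decidable | decidable |
| Synthesis, LTL | 2EXPTIME-complete | 2EXPTIME-hard |
| Synthesis, Muller, fixed number (≥ 2) of players | PSPACE-complete | PSPACE-hard |
| Synthesis, Büchi, fixed number of players | in PTIME | decidable |

## 2 Graph Game

*Game arena.* An arena $G=(P,V,(V_p)_{p\in P},v_0,\Delta)$ has a finite set $P$ of players and a finite set $V$ of vertices, partitioned into the sets $V_p$. The initial vertex is $v_0$, and every vertex has a successor under $\Delta\subseteq V\times V$.

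*Play and history.* A *play* is an infinite path from $v_0$, and a *history* is a nonempty finite prefix of a play. The histories form a tree under the prefix order $\preceq$. The *cone* of $h$ is the set of histories $g\succeq h$. A history that ends in $V_p$ is *owned* by $p$. We write $f^-$ for the parent of $f$, and call the owner of $f^-$ the *author* of $f$.

A *branch* of a play or history $\rho$ is a history $f$ such that $f^-$ is a proper prefix of $\rho$ and $f$ is not a prefix of $\rho$. It is an *$r$-branch* if its author is $r$.

*Strategy profile.* A *profile at $h$* is a map $s$ that assigns a child $s(g)$ to every $g$ in the cone of $h$. Its restriction $s_p$ to the histories owned by $p$ is a *strategy of $p$ at $h$*. For $h=v_0$ these are the usual notions.

We write $s_{-p}$ for the strategies of the other players, $s[p\mapsto t]$ for the result of replacing $s_p$ by $t$, and $s|_g$ for the restriction to the cone of $g$. The *outcome* $\mathrm{out}(s)$ is the play through $h$ that follows $s$ from $h$ on. A path is *consistent* with some strategies at $h$ if it obeys them from $h$ on. When we work at $h$, only prefixes and branches in the cone of $h$ are considered, unless stated otherwise.

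*Objective.* Each player $p$ has an ω-regular set $O_p$ of plays. She *wins* the plays in $O_p$ and *loses* the others. She wins a profile if she wins its outcome. For complexity bounds, objectives are given as LTL formulas, Büchi sets or Muller conditions. As in [1], a Muller condition is a Boolean formula evaluated on the set of vertices visited infinitely often.

*Punishment.* Player $p$ is *secure* at $h$ if she has a strategy at $h$ that wins against all strategies of the others. For a strategy $t$ of $p$, let $t^+$ follow $t$ until the first history where $p$ is secure, and then follow a winning strategy. A play is *viable* if it is won by every player who is secure at one of its prefixes. Here all prefixes from $v_0$ on count.

A profile $s$ *punishes $r$ at $f$* if $r$ loses every play through $f$ that is consistent with $(s|_f)_{-r}$. It *guards* $f$ if the author of $f$ is secure at $f^-$ or is punished at $f$. By determinacy [2], every $f\ne v_0$ is guarded by some profile. These properties depend only on $s|_f$, so they can be arranged independently on disjoint cones. A strategy $\sigma$ of $q$ *permits* punishing $r$ at $f$, or guarding $f$, if some profile with $q$-component $\sigma$ does so.

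*Nash equilibrium.* A strategy $t$ of $p$ is *profitable* in $s$ if $p$ loses $s$ and wins $s[p\mapsto t]$. An NE is a profile with no profitable strategy. A branch of $\mathrm{out}(s)$ is *open* if its author loses $s$ and is not punished there. Thus $s$ is an NE iff it has no open branch. Every viable play through $h$ is the outcome of an NE at $h$: follow the play and guard all its branches.

*State.* Fix deterministic parity automata for the objectives. Let $D(h)$ be the set of players who are secure at some prefix of $h$, from $v_0$ on. The *state* of $h$ consists of its last vertex, the automaton states reached on $h$, and $D(h)$. The states form a finite computable graph. Histories with equal states have isomorphic cones, and the isomorphism preserves owners, winners and viability. For Büchi and Muller objectives, the automaton states can be omitted.

## 3 Epistemic Model

*Rationality.* The following definition is that of [1], except that $W$ may be infinite.

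**Definition 1.** An *epistemic model* consists of a set $W$ of worlds, equivalence relations $(R_p)_{p\in P}$ on $W$, and a profile $\mathbf s(w)$ at $v_0$ for each $w\in W$. Worlds related by $R_p$ must carry the same strategy of $p$. Player $p$ is *rational* in $w$ if she has no strategy $t$ such that

1. she wins $\mathbf s(w')[p\mapsto t]$ for every $w'\in R_p(w)$ for which she wins $\mathbf s(w')$, and
2. $t$ is profitable in $\mathbf s(w')$ for some $w'\in R_p(w)$.

CKR holds in $w$ if all players are rational in all worlds reachable from $w$ by $\bigcup_pR_p$. Let $T^\infty$ be the set of profiles $\mathbf s(w)$, over all models and all worlds $w$ where CKR holds. Define $T^{\mathrm{fin}}$ in the same way with finite models.

The set $T^{\mathrm{fin}}$ is written $T_{G,\alpha,\mathsf{Str}}$ in [1].

*Characterization.* We adapt the fixed-point description of CKR from [14].

**Definition 2.** Let $t$ be a profitable strategy of $p$ in a profile $s$ at $h$. A *witness* against $t$ is a profile $s'$ at $h$ such that $s'_p=s_p$, and $p$ wins $s'$ but loses $s'[p\mapsto t]$. A set $Y$ *justifies* $s$ if $\mathrm{out}(s)$ is viable and $Y$ contains a witness against every strategy profitable in $s$. A set is *self-justifying* if it justifies all its members.

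**Lemma 1.** $T^\infty$ is the union of the self-justifying sets of profiles at $v_0$, and $T^{\mathrm{fin}}$ is the union of the finite ones.

*Proof.* Player $p$ is rational in $w$ iff $R_p(w)$ carries a witness against each strategy of $p$ that is profitable somewhere in $R_p(w)$. So if CKR holds in $w$, the profiles of the worlds reachable from $w$ contain all required witnesses. Their outcomes are viable: if a loser $p$ of $s$ were secure at a prefix of $\mathrm{out}(s)$, then $s_p^+$ would be profitable and would have no witness.

Conversely, take a self-justifying set as the set of worlds, and let $R_p$ relate profiles with equal $p$-components. Then all players are rational everywhere. ∎

Every NE at $v_0$ has a CKR model with one world. Hence we obtain the following.

**Corollary 1.** The outcomes of $T^{\mathrm{fin}}$, of $T^\infty$ and of the NEs are the same, namely the viable plays. In particular, the problems $\mathit{VPCKR}_{\mathsf{Str}}$ and $\mathit{VPNash}_{\mathsf{Str}}$ of [1] coincide.

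**Example 1.** Two players move alternately around a cycle, at times $0,1,2,\dots$. The mover may stop, and then her opponent grants or refuses. A player wins iff she stops and her opponent grants.

For $i\ge1$, let $\sigma^i$ be the strategy of the mover at time $i$ that stops only at $i$ and grants only a stop at $i-1$. Let $s^i$ consist of $\sigma^i$ and $\sigma^{i+1}$. The loser of $s^i$ can profit only by stopping at $i-1$, and $s^{i+1}$ is a witness against this. Hence $s^1\in T^\infty$.

Suppose that a finite self-justifying set contains $s^1$. Among its profiles with a winner and an open branch, take one whose winner stops latest, say at $i$. In a witness for the loser, she wins by stopping after $i$. Her strategy grants at $i$, so this witness also has an open branch. This is a contradiction, so $s^1\notin T^{\mathrm{fin}}$.

*Subgames.* Let $T^0(h)$ be the set of profiles at $h$ with viable outcome, and let $T^{k+1}(h)$ be the set of profiles justified by $T^k(h)$. These sets decrease with $k$. Let $T^{\mathrm{fin}}(h)$ be the union of the finite self-justifying sets at $h$. A profile belongs to $T^{\mathrm{fin}}(h)$ iff a finite subset of $T^{\mathrm{fin}}(h)$ justifies it.

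Until the end of Section 4, $k$ ranges over $\mathbb N\cup\{\mathrm{fin}\}$, with $\mathrm{fin}+1=\mathrm{fin}$. Every NE at $h$ with viable outcome lies in $T^k(h)$.

**Definition 3.** A strategy $\sigma$ of $q$ at $h$ is *$k$-hopeful* if $q$ wins some $w\in T^k(h)$ with $w_q=\sigma$. It *$k$-excuses* a history $f$ if, in addition, $w$ can be chosen so that $f$ is a $q$-branch of $\mathrm{out}(w)$ and $w$ guards $f$.

For a set $Y$ of profiles, let $Y|_g=\{s|_g : s\in Y,\ g\prec\mathrm{out}(s)\}$.

**Lemma 2.** Let $Y$ justify a profile $s$ at $h$.

(a) If $g\prec\mathrm{out}(s)$, then $Y|_g$ justifies $s|_g$. Consequently $T^k(h)|_g\subseteq T^k(g)$.

(b) If $f$ is an open $r$-branch, then $r$ wins some $s'\in Y$ with $s'_r=s_r$ whose outcome passes through $s(f^-)$.

*Proof.* (a) Extend a strategy of $p$ that is profitable in $s|_g$ by $s_p$ outside the cone of $g$. The result $t$ is profitable in $s$. A witness $s'$ against $t$ has $\mathrm{out}(s')\ne\mathrm{out}(s'[p\mapsto t])$, so its outcome passes through $g$. Then $s'|_g$ is the required witness. The last assertion follows by induction for $k\in\mathbb N$, and directly for $k=\mathrm{fin}$.

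(b) Change $s_r$ on the cone of $f^-$ so that it enters $f$ and wins against $s$. As in (a), the outcome of a witness passes through $f^-$. There it follows $s_r$. ∎

For a profile $\tau$ at $h$ and a profile $u$ at $g\succeq h$, let $\tau\triangleright u$ equal $u$ on the cone of $g$ and $\tau$ elsewhere.

**Lemma 3.** Let $h\preceq g$ and $u\in T^k(g)$.

(a) If a profile $\tau$ at $h$ leads to $g$ and guards all branches of $g$, then $\tau\triangleright u\in T^k(h)$.

(b) Let $q$ win $u$. Let $\sigma$ be a strategy of $q$ at $h$ such that $g$ is consistent with $\sigma$ and $\sigma|_g=u_q$. Suppose that for every $r$ and every $r$-branch $f$ of $g$, either $\sigma$ permits guarding $f$ or $u_r$ is $k$-hopeful. Then some $w\in T^k(h)$ has $w_q=\sigma$ and $\mathrm{out}(w)=\mathrm{out}(u)$, and guards all $q$-branches of $g$.

*Proof.* In (a), put $w=\tau\triangleright u$. In (b), choose $\tau$ as in (a), with $\tau_q=\sigma$ on the cone of each branch that $\sigma$ permits guarding. These include all $q$-branches. Put $w=(\tau\triangleright u)[q\mapsto\sigma]$.

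Let $Y$ justify $u$. In (b), add to $Y$, for each $k$-hopeful $u_r$, one profile that shows it to be so. We claim that $\tau\triangleright Y$ justifies $w$. Let $t$ be a profitable strategy of $p$ in $w$. In (b) we have $p\neq q$.

If $\mathrm{out}(w[p\mapsto t])$ passes through $g$, then $t|_g$ is profitable in $u$. A witness $u'\in Y$ against it gives the witness $\tau\triangleright u'$.

Otherwise this play enters a $p$-branch $f$ of $g$. Since $p$ loses a viable play through $g$, the profile $\tau$ punishes her at $f$. The profile $w$ does not, so we are in case (b) and $u_p$ is $k$-hopeful. Take $u'\in Y$ won by $p$ with $u'_p=u_p$. Against $\tau\triangleright u'$, the strategy $t$ enters $f$ and loses. This proves the claim.

For $k\in\mathbb N$, part (a) follows from the claim by induction, the case $k=0$ being trivial. For $k=\mathrm{fin}$, the claim shows that $\tau\triangleright Y$ is self-justifying whenever $Y$ is, which gives (a). Part (b) follows from the claim and (a), with $Y$ finite when $k=\mathrm{fin}$. ∎

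## 4 Plans and Hopes

We isolate the part of a profile on which the players must agree. Outside this part, each loser can change her strategy independently of the others.

**Definition 4.** A *plan* at $h$ is a pair $(s,B)$. Here $s$ is a profile at $h$ with viable outcome $\pi$, and $B$ is a set of branches of $\pi$ at each of which $s$ punishes the author, who must be a loser.

- A history is *live* if it is a prefix of $\pi$, or if it lies in the cone of an $r$-branch in $B$ and is consistent with $s_{-r}$. The set of live histories is denoted by $L$.
- An *exit* is a non-live child of a live history.
- A branch of $\pi$ is *exposed* if its author loses $\pi$ and it is not in $B$.
- A *completion* is a profile $s^\circ$ that agrees with $s$ on $L$ and guards all exits.

The *plan of $s$* is the one with the largest $B$. Its exposed branches are the open ones.

The set $L$ is prefix-closed, and $s(g)$ is live whenever $g$ is. Any profile that agrees with $s$ on $L$ has outcome $\pi$ and punishes the author at each branch in $B$. We fix a plan for the rest of this section.

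**Lemma 4.** A completion guards every child $f$ of a live history, except possibly when $f$ is its only live child. In particular, it guards all branches of live histories.

*Proof.* Every branch of $\pi$ is in $B$ or is an exit, so $s^\circ$ is an NE. Exits are guarded by definition. If a live history $g$ has two live children, then its owner $r$ loses $\pi$ and $g$ is consistent with $s^\circ_{-r}$. Since $s^\circ$ is an NE, it punishes $r$ at every child of $g$. ∎

**Lemma 5.** Let $s^*$ agree with $s$ on $L$. Suppose that, for each $q$, the strategy $s^*_q$ $k$-excuses all exposed $q$-branches. If $k=\mathrm{fin}$, suppose also that there are finitely many exposed branches. Then $s^*\in T^{k+1}(h)$.

*Proof.* A profitable strategy $t$ of $q$ in $s^*$ leaves $\pi$ through an exposed branch $f$. Let $w$ show that $s^*_q$ excuses $f$. Against $w$, the strategy $t$ also enters $f$. It loses there, because $w$ guards $f$ and $q$ is not secure at $f^-$. So $w$ is a witness. One such profile for each exposed branch justifies $s^*$. ∎

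A pair $(q,z)$ of players is *linked* in a set $Y$ if there are $u,u'\in Y$ such that $q$ wins $u$, $z$ wins $u'$ and $u_z=u'_z$. Let
$$\mathrm{Link}^k=\{(e,q,z) : (q,z)\text{ is linked in }T^k(e)\}.$$

**Definition 5.** Let $K$ be a set of triples of a history and two players, and let $q$ lose $\pi$. A *$K$-hope* of $q$ is a play or history that is consistent with $s_q$ and is of one of the following kinds:

(i) a viable play won by $q$, all of whose prefixes are live;

(ii) an exit $e$ with author $z$, such that $q$ wins some viable play through $e$ and $s_q$ permits punishing $z$ at $s(e^-)$;

(iii) an exit $e$ with author $z$, such that $(e,q,z)\in K$.

The next two lemmas translate between hopes and possible worlds.

**Lemma 6.** Let $q$ lose $\pi$. Let $s'\in Y$ be justified by $Y$ and won by $q$, with $s'_q=s_q$. Let $K$ contain $(e,q,z)$ whenever $e$ is an exit and $(q,z)$ is linked in $Y|_e$. Let $\eta$ be the shortest non-live prefix of $\mathrm{out}(s')$, or $\mathrm{out}(s')$ itself if there is none. Then $\eta$ is a $K$-hope of $q$. Every common $q$-branch of $\pi$ and $\mathrm{out}(s')$ is a branch of $\eta$.

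*Proof.* The last statement holds because the prefixes of $\pi$ are live. If $\eta$ is a play, it is of kind (i). Otherwise it is an exit $e$ with some author $z$, and $c=s(e^-)$ is a $z$-branch of $\mathrm{out}(s')$.

If $s'$ punishes $z$ at $c$, then $e$ is of kind (ii). If $z$ wins $s'$, then $s'|_e$ alone links $(q,z)$. In the remaining case, $c$ is open in $s'$. Lemma 2(b) gives $s''\in Y$ won by $z$, with $s''_z=s'_z$ and $e\prec\mathrm{out}(s'')$. Then $s'|_e$ and $s''|_e$ link $(q,z)$. ∎

**Lemma 7.** Let $\eta$ be a $\mathrm{Link}^k$-hope of $q$. Then $q$ wins some $w\in T^k(h)$ such that $w_q$ agrees with $s_q$ on $L$, the outcome of $w$ equals or extends $\eta$, and $w$ guards all $q$-branches of $\eta$. Thus $w_q$ is $k$-hopeful and $k$-excuses these branches.

*Proof.* Take a completion $s^\circ$. For kind (i), obtain $w$ by redirecting $s^\circ$ along $\eta$. This does not change $s^\circ_q$. By Lemma 4, $w$ guards all branches of $\eta$, so it is an NE with viable outcome.

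Now let $\eta=e$ be an exit with author $z$, and put $c=s(e^-)$. For kind (ii), let $u$ be an NE at $e$ with a viable outcome won by $q$. For kind (iii), let $u\in T^k(e)$ be won by $q$, with $u_z$ $k$-hopeful.

Define $\sigma$ to be $u_q$ on the cone of $e$, $s_q$ on the cone of $c$, and $s^\circ_q$ elsewhere. It agrees with $s_q$ on $L$. By Lemma 4, it permits guarding every branch of $e$ other than $c$. For kind (ii) it also permits guarding $c$, and for kind (iii) the strategy $u_z$ is $k$-hopeful. Apply Lemma 3(b) with $g=e$. ∎

## 5 Regularity of Common Knowledge of Rationality

We identify a profile $s$ with the set of histories $s(g)$, and use monadic second-order logic (MSO) on the tree of histories. This logic is decidable and defines exactly the regular tree languages. Every satisfiable formula has a computable finite-state solution [19,20].

All notions of Section 2 are MSO-definable, and so are plans and witnesses. So are $K$-hopes, provided that $K$ depends only on the states of histories.

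### Finite models

A plan is a *$K$-certificate* if each player with an exposed branch has a $K$-hope $\eta$ such that all her exposed branches are branches of $\eta$. Let $F(K)$ be the set of triples $(h,q,z)$ for which there is a $K$-certificate at $h$ in which $q$ wins, and $z$ wins or has a $K$-hope. The operator $F$ is monotone.

**Lemma 8.**

(a) The plan of every $s\in T^{\mathrm{fin}}(h)$ is a $\mathrm{Link}^{\mathrm{fin}}$-certificate.

(b) For every $\mathrm{Link}^{\mathrm{fin}}$-certificate $(s,B)$ at $h$, some $s^*\in T^{\mathrm{fin}}(h)$ has the same outcome as $s$ and the same strategies for all winners.

(c) $\mathrm{Link}^{\mathrm{fin}}$ is the least fixed point of $F$. If there are $N$ states, it is reached from $\varnothing$ in at most $N|P|^2$ steps, and it is computable.

*Proof.* We start with (b). For each loser who has a hope, choose one whose branches include her exposed branches. Replace her strategy by the one from Lemma 7. There are finitely many exposed branches, since a hope differs from $\pi$. So Lemma 5 gives $s^*\in T^{\mathrm{fin}}(h)$. The new strategies are hopeful, so we also get $F(\mathrm{Link}^{\mathrm{fin}})\subseteq\mathrm{Link}^{\mathrm{fin}}$.

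Now let $F(K)\subseteq K$, and let $X$ be a finite self-justifying set at some $h$. We prove by induction on $|X|$ that the plan of every $s\in X$ is a $K$-certificate, and that $(h,q,z)\in K$ for every pair $(q,z)$ linked in $X$.

Let $e$ be an exit of the plan of $s$. The set $X|_e$ is self-justifying by Lemma 2(a). It is smaller than $X$, because $\mathrm{out}(s)$ avoids $e$. By induction, Lemma 6 applies with $Y=X$ and this $K$.

For a player $q$ with an open branch, consider the profiles in $X$ that she wins with the strategy $s_q$. Choose one whose outcome has the longest common prefix with $\mathrm{out}(s)$. By Lemmas 2(b) and 6, it yields the required hope. Next, let $s,s'\in X$ link $(q,z)$. Then $z$ wins $s$, or $s'$ yields a $K$-hope of $z$. Hence $(h,q,z)\in F(K)\subseteq K$, which completes the induction.

Taking $K=\mathrm{Link}^{\mathrm{fin}}$ gives (a). We have also shown that $\mathrm{Link}^{\mathrm{fin}}$ is the least $K$ with $F(K)\subseteq K$. Finally, if $K$ depends only on states, then so does $F(K)$, and it can be computed by deciding MSO sentences. ∎

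Lemma 8 describes the strategies of the winners. To recognize whole profiles, we must also handle losers whose strategies are given.

**Definition 6.** Let $\sigma$ be a strategy of $p$ at $v_0$. A history $d$ is a *deterrent* for $\sigma$ if $p$ is secure at no prefix of $d$, and $p$ wins some $s'\in T^{\mathrm{fin}}$ such that $s'_p=\sigma$, $d$ is consistent with $s'_{-p}$, and $s'$ punishes $p$ at $d$.

**Lemma 9.** The relation "$d$ is a deterrent for $\sigma$" is effectively MSO-definable.

*Proof.* By Lemma 8, being $\mathrm{fin}$-hopeful is effectively definable. Call a profile $s'$ at $v_0$ *tidy* if its outcome is viable and, for each $q$ with an open branch, the outcome has a prefix $g_q$ such that

- all open $q$-branches are branches of $g_q$,
- $s'_q|_{g_q}$ is $\mathrm{fin}$-hopeful, and
- $s'_q$ permits guarding every branch of $g_q$.

Tidiness is definable, and tidy profiles belong to $T^{\mathrm{fin}}$ by Lemmas 3(b) and 5. It suffices to show that $s'$ in Definition 6 can be chosen tidy.

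Since $p$ wins $s'$, the history $d$ lies in the cone of a $p$-branch $f$ of $\mathrm{out}(s')$, and $f$ is an exit of the plan of $s'$. Choose a completion $s^\circ$ that leads from $f$ to $d$, guards the branches along this path, and equals $s'$ on the cone of $d$. Such a profile does punish $p$ at $f$.

Let $q$ have an open branch. A finite set justifies $s'$, so Lemma 2 gives a prefix $g_q$ with the first two properties above. Replace $s'_q$ by $s^\circ_q$ outside the cone of $g_q$. Doing this for all such $q$ changes nothing on the live histories, so it opens no new branch. The result is tidy by Lemma 4. It preserves the outcome, the strategy $s'_p$, consistency with $d$, and all moves in the cone of $d$. ∎

**Lemma 10.** A profile $s$ at $v_0$ belongs to $T^{\mathrm{fin}}$ iff its outcome is viable and each loser $p$ has a finite set of deterrents for $s_p$ such that each of her profitable strategies is consistent with one of them.

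*Proof.* (⟸) If a strategy $t$ is consistent with a deterrent $d$, then the profile $s'$ of Definition 6 is a witness against $t$. So a finite subset of $T^{\mathrm{fin}}$ justifies $s$.

(⟹) Let $X\ni s$ be finite and self-justifying, and let $p$ lose $s$. Let $J$ be the set of $s'\in X$ won by $p$ with $s'_p=s_p$. Call a play *bad* if $p$ loses it and is secure at none of its prefixes.

We first claim that if a bad play $\rho$ is consistent with $s'_{-p}$ for some $s'\in J$, then a prefix of $\rho$ is a deterrent for $s_p$. Choose $d\prec\rho$ so long that, for each $x\in X$, if $d$ is consistent with $x_p$ then so is $\rho$. Let $C$ be the union of the cones of the $p$-branches of $\rho$ that extend $d$. On each of these cones, fix a profile that punishes $p$. For $x\in X$, obtain $\tilde x$ by making all players other than $p$ use these profiles on $C$.

No history in $C$ is consistent with any $x_p$. Hence the outcomes are unchanged, and so are the results of deviations by players other than $p$. A deviation by $p$ either gives the same play as before, or enters $C$ and loses. Equal strategies remain equal. Therefore $\{\tilde x:x\in X\}$ is self-justifying. The profile $\tilde s'$ shows that $d$ is a deterrent, which proves the claim.

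Suppose now that no finite set of deterrents suffices. For every $n$, choose a profitable $t_n$ that is consistent with no deterrent of length at most $n$. A subsequence converges pointwise to a strategy $t$, which is consistent with no deterrent. By the claim, none of the plays $\mathrm{out}(s'[p\mapsto t])$ with $s'\in J$ is bad.

If $\mathrm{out}(s[p\mapsto t])$ is one of these plays, put $t'=t$. Otherwise it has a prefix $g$ that is a prefix of none of them. Choose $t_n$ consistent with $g$, and let $t'$ equal $t_n$ on the cone of $g$ and $t$ elsewhere.

In both cases, $t'$ produces no bad play against $s$ or against a member of $J$. So $(t')^+$ wins against all of them. It is profitable in $s$ and has no witness in $X$, a contradiction. ∎

**Theorem 1.** In every turn-based game on a finite arena with ω-regular win/lose objectives, $T^{\mathrm{fin}}$ is an effectively regular tree language.

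*Proof.* By Lemmas 9 and 10, since finiteness of a set of histories is MSO-definable. ∎

### Arbitrary models

From now on $k\in\mathbb N$. A loser may now have infinitely many open branches, so one hope is no longer enough. Our goal is to show that the sets $T^k(v_0)$ stabilize.

For $Z\subseteq P$, let $H^k_{q,Z}(h)$ be the set of strategies $u_q$ such that $u\in T^k(h)$, $q$ wins $u$, and $u_r$ is $k$-hopeful for all $r\in Z$. We write $H^m\subseteq H^k$ if the inclusion holds for all $q$, $Z$ and $h$.

Let $s$ be a profile at $h$ with outcome $\pi$. Let $Z_q$ be the set of players $r$ for which there are infinitely many $r$-branches of $\pi$ that $s_q$ does not permit guarding. Choose $b_q\prec\pi$ such that $s_q$ permits guarding every $r$-branch of $\pi$ that extends $b_q$ and has $r\notin Z_q$. We will use the following fact.

> (†) Every $g\prec\pi$ has an extension $g'\prec\pi$ with this property: if $s'\in T^{j+1}(h)$, $s'_q=s_q$ and $g'\prec\mathrm{out}(s')$, then $s'_r|_g$ is $j$-hopeful for all $r\in Z_q$.

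To see this, choose $g'$ so that for each $r\in Z_q$ it has an $r$-branch extending $g$ that $s_q$ does not permit guarding. Then either $r$ wins $s'$, or this branch is open in $s'$. Lemma 2 applies in both cases.

**Lemma 11.** Suppose that $H^m\subseteq H^k$, as is the case for $m=k$. Let $s\in T^{m+2}(h)$, let $s^\circ$ be a completion of its plan, and let $q$ have an open branch. There is $g_q\prec\mathrm{out}(s)$ such that the strategy $\sigma$ equal to $s_q$ on the cone of $g_q$, and to $s^\circ_q$ elsewhere, $k$-excuses all open $q$-branches.

*Proof.* If there are finitely many open $q$-branches, let $f$ be a longest one and put $g_q=s(f^-)$. By Lemma 2, $s_q|_{g_q}\in H^m_{q,\varnothing}(g_q)\subseteq H^k_{q,\varnothing}(g_q)$. Apply Lemmas 4 and 3(b).

Otherwise put $g_q=b_q$, and let $b_q\preceq g\prec\mathrm{out}(s)$. By Lemma 2(b), $q$ wins some $s'\in T^{m+1}(h)$ with $s'_q=s_q$ whose outcome passes through the history $g'$ of (†). Hence
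$$s_q|_g\in H^m_{q,Z_q}(g)\subseteq H^k_{q,Z_q}(g).$$
Moreover, $\sigma$ permits guarding every $r$-branch of $g$ with $r\notin Z_q$. By Lemma 3(b), it $k$-excuses all $q$-branches of $g$. Since $g$ can be arbitrarily long, the lemma follows. ∎

A *type* is a triple $(\Lambda,Z,\Pi)$ with $\Lambda,Z\subseteq P$ and $\Pi\subseteq P\times P$. A profile $u\in T^k(e)$ *$k$-realizes* this type if

- its set of winners is $\Lambda$,
- $u_x$ is $k$-hopeful for all $x\in Z$, and
- $u_x$ permits punishing $z$ at $e$ for all $(x,z)\in\Pi$.

The set of types $k$-realized at $e$ decreases with $k$ and depends only on the state of $e$. So there is $k_0$ from which these sets are constant, for all $e$ at once. In particular, $\mathrm{Link}^k=\mathrm{Link}^{k_0}$ for $k\ge k_0$.

The next lemma raises a winner's strategy to any level $k$ by changing it on a single cone.

**Lemma 12.** Let $k\ge k_0$. Let $q$ win $s\in T^{k_0+2}(h)$, and let $s_x$ be $(k_0+1)$-hopeful for all $x\in Z$. Let $L$ be the live set of the plan of $s$, and let $e\prec\mathrm{out}(s)$. Then $q$ has a strategy $\mu$ at $e$ such that

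(a) $\mu$ permits punishing at $e$ every player whom $s_q$ permits punishing at $e$, and

(b) every strategy of $q$ at $h$ that equals $\mu$ on the cone of $e$, and $s_q$ on the rest of $L$, belongs to $H^k_{q,Z}(h)$.

*Proof.* Take the largest type that $s|_e$ $k_0$-realizes. Let $u\in T^{k+2}(e)$ be a profile that $(k+2)$-realizes it. Put $\mu=u_q$, which gives (a).

Let $\bar s=s\triangleright u$. It has the same winners as $s$. The live set $\bar L$ of its plan coincides with $L$ outside the cone of $e$. Let $x$ be a loser who belongs to $Z$ or has an open branch in $\bar s$. We find a $k$-hopeful strategy that agrees with $\bar s_x$ on $\bar L$ and $k$-excuses all her open branches in $\bar s$. Part (b) then follows from Lemma 5.

*Case 1: $u_x$ is $k$-hopeful.* If $x$ has an open branch in $u$, apply Lemma 11 to $u$ with $m=k$. Otherwise keep $u_x$. We get a $k$-hopeful strategy at $e$ that agrees with $u_x$ on the live histories and $k$-excuses her open branches in $u$. Extend it by $\bar s^\circ_x$ outside the cone of $e$, where $\bar s^\circ$ is a completion. By Lemma 3(a) with $\tau=\bar s^\circ$, the extension is $k$-hopeful, and it $k$-excuses these branches and all $x$-branches of $e$.

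*Case 2: $u_x$ is not $k$-hopeful.* By Lemma 2(b), $u$ has no open $x$-branch. By the choice of $u$, the strategy $s_x|_e$ is not $k_0$-hopeful. The open $x$-branches of $\bar s$ are thus branches of $e$, and they are open in $s$.

There is $s'\in T^{k_0+1}(h)$ won by $x$, with $s'_x=s_x$, whose outcome has all these branches. If there is such a branch, this follows from Lemma 2(b). Otherwise it follows from $x\in Z$. The outcome of $s'$ avoids $e$, since $s_x|_e$ is not $k_0$-hopeful. So Lemma 6 gives a $\mathrm{Link}^{k_0}$-hope $\eta$ in the plan of $s$ that does not enter the cone of $e$.

We check that $\eta$ is also a hope in the plan of $\bar s$. Only kind (ii) needs an argument. Let $\theta$ be a profile at $c=s(\eta^-)$ that has $\theta_x=s_x|_c$ and punishes the author $z$ of $\eta$. The history $c$ does not properly extend $e$. If no play through $c$ consistent with $\theta_{-z}$ passes through $e$, we may replace $\theta_x$ by $\bar s_x|_c$. Otherwise $\theta$ punishes $z$ at $e$. Then some profile with $x$-component $u_x$ does so too, and we substitute it on the cone of $e$. Either way, $\bar s_x$ permits punishing $z$ at $c$.

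Since $\mathrm{Link}^{k_0}=\mathrm{Link}^k$, Lemma 7 gives the required strategy. ∎

**Lemma 13.** Let $m=k_0+3$. Then $H^m\subseteq H^k$ for all $k\ge m$.

*Proof.* Let $s\in T^m(h)$ show that $s_p\in H^m_{p,Z}(h)$. Let $\pi$, $B$ and $L$ belong to its plan, and let $s^\circ$ be a completion. Let $q$ be a loser who belongs to $Z$ or has an open branch. By Lemma 5, it suffices to find a $k$-hopeful strategy $\sigma$ that agrees with $s_q$ on $L$ and $k$-excuses all open $q$-branches.

If there are finitely many of them, Lemmas 6 and 7 give $\sigma$. The profile $s'$ needed in Lemma 6 comes from Lemma 2(b), or from $q\in Z$ if there is no open $q$-branch.

Suppose there are infinitely many. By Lemma 2(b), $q$ wins profiles $s^1,s^2,\ldots\in T^{k_0+2}(h)$ with $s^j_q=s_q$, whose outcomes leave $\pi$ through branches $f_1,f_2,\dots$ of strictly increasing length. Passing to a subsequence, we may assume that these branches have the same author $r$. Note that $r\ne q$.

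*Case 1: $r$ loses $\pi$.* We choose $u^j\in T^k(f_j)$ won by $q$, such that $u^j_q$ agrees with $s_q$ on the live histories. If $f_j\in B$, apply Lemmas 6 and 7 to $s^j$ and restrict the result to $f_j$. If $f_j\notin B$, take an NE at $f_j$ with outcome $\mathrm{out}(s^j)$.

For each $j$, either $r$ wins $u^j$, or $u^j_q$ permits punishing $r$ at $f_j$. For $f_j\in B$, the latter follows from agreement on the live histories. For $f_j\notin B$, the statement holds because $u^j$ is an NE. Pass to a subsequence on which the same alternative always holds. Let $\sigma$ equal $u^j_q$ on the cone of each $f_j$, and $s^\circ_q$ elsewhere.

We apply Lemma 3(b) to $u^j$ and $g=f_j$. By Lemma 4, $\sigma$ permits guarding each branch of $f_j$ whose author is not $r$. Under the first alternative, $u^j_r$ is $k$-hopeful. Under the second, $\sigma$ permits punishing $r$ at every $r$-branch of $\pi$. Since $r$ loses $\pi$, it then also permits punishing her at every prefix of $\pi$. This covers all $r$-branches of $f_j$. So $\sigma$ $k$-excuses the $q$-branches of every $f_j$, and these include all $q$-branches of $\pi$.

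*Case 2: $r$ wins $\pi$.* Now each $f_j$ is an exit. Let $L_j$ be the live set of the plan of $s^j$. It does not contain all prefixes of $\pi$. Otherwise $\pi$, which leaves $\mathrm{out}(s^j)$ through an $r$-branch, would be lost by $r$.

Using (†) and passing to a subsequence, we can therefore choose prefixes $b_q=g_1\prec g_2\prec\cdots$ of $\pi$ such that, for all $j$,

- $g_j\prec f_j$ and $g_{j+1}\notin L_j$, and
- $s^j_x|_{g_j}$ is $(k_0+1)$-hopeful for all $x\in Z_q$.

Apply Lemma 12 to $s^j|_{g_j}$, with $e=f_j$ and $Z=Z_q$, to get $\mu_j$. Let $\sigma$ equal $\mu_j$ on the cone of each $f_j$, $s_q$ on the rest of the cone of $b_q$, and $s^\circ_q$ elsewhere. It agrees with $s_q$ on $L$.

For $i<j$, the cone of $f_i$ is disjoint from the cone of $g_j$. For $i>j$, it is disjoint from $L_j$. So Lemma 12(b) gives $\sigma|_{g_j}\in H^k_{q,Z_q}(g_j)$. Moreover, $\sigma$ permits guarding every $x$-branch of $g_j$ with $x\notin Z_q$. This follows from Lemma 4, the choice of $b_q$, and Lemma 12(a). By Lemma 3(b), $\sigma$ $k$-excuses the $q$-branches of every $g_j$, hence all $q$-branches of $\pi$. ∎

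The *iterated deletion of inferior profiles* [1,14] starts with the set $I^0$ of all profiles at $v_0$. The set $I^{k+1}$ keeps those $s\in I^k$ for which $I^k$ contains a witness against every profitable strategy.

**Theorem 2.** In every turn-based game on a finite arena with ω-regular win/lose objectives, the iterated deletion of inferior profiles stabilizes at $T^\infty$ after a finite, computable number of rounds. The set $T^\infty$ is an effectively regular tree language.

*Proof.* Write $T^k$ for $T^k(v_0)$. Let $m=k_0+3$ and $k\ge m$. We show that $T^{m+3}\subseteq T^{k+2}$.

Let $t$ be a profitable strategy of $p$ in $s\in T^{m+3}$. Then $t^+$ is also profitable, so there is a witness $s'\in T^{m+2}$ against it. Player $p$ loses $\rho=\mathrm{out}(s'[p\mapsto t^+])$. Hence she is secure at no prefix of $\rho$, and $\rho$ is consistent with $t$.

The play $\rho$ leaves $\mathrm{out}(s')$ through a $p$-branch $f$, which is an exit of the plan of $s'$. Choose a completion that follows $\rho$ from $f$ and guards the later branches of $\rho$. Such a profile does punish $p$ at $f$. Using this completion, apply Lemma 11 to each player with an open branch in $s'$. By Lemma 5, the resulting profile $s^*$ lies in $T^{k+1}$. It has $s^*_p=s_p$, it is won by $p$, and $\rho$ is consistent with $s^*_{-p}$. So it is a witness against $t$, and $s\in T^{k+2}$.

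Thus $T^n=T^{n+1}$ for some $n$. Each $T^k$ is effectively MSO-definable by induction, so we can find such an $n$. The set $T^n$ is self-justifying and contains every self-justifying set. By Lemma 1, it equals $T^\infty$.

The proof of Lemma 1 shows that $I^1\subseteq T^0$. Induction gives $T^{k+1}\subseteq I^{k+1}\subseteq T^k$ for all $k$. Hence $I^k=T^\infty$ for $k>n$. ∎

## 6 Synthesis Problems with Common Knowledge of Rationality

Let player $0$ be the system. We let $O_0$ contain all plays, so that every program is rational and CKR tells the environment nothing about it.

**Problem 1.** Let $*\in\{\mathrm{fin},\infty\}$. An instance of $\mathit{SPCKR}^*$ is a game together with an ω-regular specification $O$. A *solution* is a strategy $\sigma$ of player $0$ such that
$$\forall s\in T^*.\quad s_0=\sigma\implies\mathrm{out}(s)\in O.$$
The problem asks whether a solution exists.

The condition is never vacuous. For every $\sigma$, the other players have an NE in the game with $\sigma$ fixed [18], and the resulting profile lies in $T^{\mathrm{fin}}$. Since this holds for every such NE, each solution also solves non-cooperative rational synthesis.

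**Example 2.** A client pays or does not pay, and then the system serves or refuses her. The client wins iff she is served. The specification is that she pays.

If the program "serve iff she pays" is announced, she pays in every NE. Under CKR there is no solution. Whatever the program is, she may rationally not pay, because she considers possible the program "serve iff she does not pay".

Now remove the option of serving a client who has not paid. Serving becomes a solution, because paying is then profitable and has no witness against it. Yet not paying is still an outcome of $T^{\mathrm{fin}}$, and it is consistent with this program. So $T^*$ cannot be replaced by its set of outcomes in Problem 1.

**Theorem 3.** For turn-based games on finite arenas with ω-regular win/lose objectives, $\mathit{SPCKR}^{\mathrm{fin}}$ and $\mathit{SPCKR}^\infty$ are decidable. If a solution exists, a finite-memory solution can be computed.

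*Proof.* By Theorems 1 and 2, the set of solutions is effectively MSO-definable. ∎

The same argument decides every MSO question about $T^*$. For example, it decides whether a given finite-memory profile is compatible with CKR. It also covers synthesis when the system has a nontrivial objective and its program must occur in $T^*$.

We now determine the complexity for finite models. The specification has the same format as the objectives, and its automaton is included in the states.

**Lemma 14.** With two players, both problems are 2EXPTIME-hard for LTL objectives and PSPACE-hard for Muller objectives.

*Proof.* If the environment wins every play, then $T^*$ contains all profiles. A solution is then a winning strategy in the zero-sum game for $O$. These games have the stated complexity [21,22]. ∎

**Lemma 15.** $\mathit{SPCKR}^{\mathrm{fin}}$ is in 2EXPTIME for LTL objectives. For a fixed number of players, it is in PSPACE for Muller objectives and in PTIME for Büchi objectives.

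*Proof.* Let $K=\mathrm{Link}^{\mathrm{fin}}$. Player $0$ always wins. So by Lemma 8, $\sigma$ fails to be a solution iff there is a $K$-certificate at $v_0$ with $s_0=\sigma$ and outcome $\pi\notin O$. We describe these certificates by a tree automaton, and complement it by the standard game method.

*Markings.* Choose one hope for each player who needs one. Mark each history $g$ with $D(g)$ and with the following data, which are the same everywhere: the set $\Lambda$ of winners, the kind of each chosen hope, and the author $z_q$ of $q$'s hope if it is an exit. Also record whether $g$ belongs to each of these sets:

- the prefixes of $\pi$;
- the set $L_r$ of live histories in the cones of $r$-branches;
- the set $E_q$ of prefixes of $q$'s hope;
- for a hope $e$ of kind (ii), the set $Q_q$ of histories extending $s(e^-)$ that are consistent with $\theta_{-z_q}$, where $\theta$ is a punishing profile at $s(e^-)$ permitted by $s_q$.

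There are $M=2^{O(|P|^2)}$ markings. A *transition* at $g$ consists of the marking of $g$, the move $s(g)$ and the markings of the children. Given the state of $g$, the following rules are conditions on one transition.

- The outcome continues to $s(g)$. Another child of a prefix of $\pi$ may enter $L_r$ only if its author is $r\notin\Lambda$.
- $L_r$ continues to all children at histories of $r$, and to $s(g)$ otherwise.
- At a live history, $E_q$ continues to exactly one child, which is $s(g)$ if $q$ is the owner. It ends at a non-live child, whose author and state must satisfy the announced kind (ii) or (iii).
- $Q_q$ starts at $s(e^-)$. It continues to all children at histories of $z_q$, to $s(g)$ at histories of $q$, and to exactly one child otherwise.
- The parent of each exposed $q$-branch lies in $E_q$.

Along every play the marking is eventually constant. The remaining requirements concern plays that stay in a marked set.

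- The play $\pi$ is viable, has winners $\Lambda$, and violates $O$.
- A play that stays in $L_r$ is lost by $r$, and one that stays in $Q_q$ is lost by $z_q$.
- A play stays in $E_q$ only for kind (i), and then it is viable and won by $q$.

Let $\lambda(\rho)$ record which of $O$ and the $O_p$ contain $\rho$. These requirements depend only on $\lambda(\rho)$ and on the final marking of $\rho$. When they hold, we say that this marking *accepts* $\lambda(\rho)$.

*Complementation.* Given $\sigma$, consider a game on the tree of histories. Prover chooses transitions that agree with $\sigma$, starting with a legal marking of the root, and Refuter chooses children. Prover wins if she can always move and the final marking accepts. Her winning strategies are exactly the descriptions of the certificates above.

Her winning condition is a finite conjunction of parity conditions. So the game is determined, Refuter has a Rabin condition, and he wins positionally whenever he wins [23]. A positional strategy of Refuter labels each history with a map from transitions to children.

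Hence a solution exists iff the histories can be labelled with moves of player $0$ and such maps, so that no play $\rho$ carries a sequence of transitions that obeys the labels and whose final marking accepts $\lambda(\rho)$. For a fixed value $\lambda$, the existence of such a sequence is recognized by a nondeterministic co-Büchi word automaton with $M$ states. Its absence is therefore recognized by a deterministic Büchi automaton $A_\lambda$ with at most $3^M$ states [24].

Take the product of the state graph with all the $A_\lambda$. On it, one side chooses labels and the other chooses children. The first side wins a play $\rho$ if $A_{\lambda(\rho)}$ accepts. It has a winning strategy in this finite zero-sum game iff a solution exists.

*Computing $K$.* We use the iteration of Lemma 8(c). Each test of membership in $F(K')$ is the Prover–Refuter game with $K'$ in place of $K$, played on states and markings. It omits $\sigma$ and $O$, and its first marking says that $q$ wins and that $z$ wins or has a hope. Whether a player is secure, and whether she wins some viable play through a given history, are also decided by games on the automaton or state graph.

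*Running time.* Consider a game of size $n$ whose winner depends on which of $c$ sets of positions are visited infinitely often. It can be solved in time $(n\cdot c!)^{O(c)}$ by latest appearance records [20]. For LTL, the parity automata have doubly exponentially many states and exponentially many priorities [25]. So all the games above have doubly exponential $n$ and singly exponential $c$, and there are doubly exponentially many of them. The total time is doubly exponential.

Finally, fix $P$ and consider Muller or Büchi objectives. Split every choice into binary choices of the same player. This only duplicates strategies, so it does not change the answer. There are now polynomially many states, and constantly many markings, transitions and labels. Thus we solve polynomially many games of polynomial size. For Muller objectives, their winning conditions are Boolean formulas of polynomial size, and such games are in PSPACE [22]. For Büchi objectives, $c$ is constant. ∎

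**Theorem 4.** For turn-based win/lose games on finite arenas, $\mathit{SPCKR}^{\mathrm{fin}}$ is 2EXPTIME-complete for LTL objectives. For each fixed number of at least two players, it is PSPACE-complete for Muller objectives and in PTIME for Büchi objectives.

*Proof.* By Lemmas 14 and 15. ∎

## 7 Conclusion

We showed that in turn-based games with ω-regular win/lose objectives, the pure strategy profiles compatible with CKR form an effectively regular tree language. Finite and arbitrary epistemic models give different languages. The second is reached by finitely many rounds of deletion. In both cases, one can decide whether there is a correct program for an environment that need not know that program, and construct one if there is.

Two quantitative questions remain open. For arbitrary models, our proof gives no explicit bound on the number of rounds or on the complexity of synthesis. For finite models with Muller objectives and an unbounded number of players, our bounds are PSPACE-hardness and membership in 2EXPTIME.

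## References

1. R. Nakanishi, Y. Takata and H. Seki, Verification with common knowledge of rationality for graph games, arXiv:2409.12461, 2024.
2. J. R. Büchi and L. H. Landweber, Solving sequential conditions by finite-state strategies, Trans. AMS 138, 295–311, 1969.
3. A. Pnueli and R. Rosner, On the synthesis of a reactive module, POPL 1989, 179–190.
4. D. Fisman, O. Kupferman and Y. Lustig, Rational synthesis, TACAS 2010, LNCS 6015, 190–204.
5. O. Kupferman, G. Perelli and M. Y. Vardi, Synthesis with rational environments, Ann. Math. Artif. Intell. 78(1), 3–20, 2016.
6. R. Condurache, E. Filiot, R. Gentilini and J.-F. Raskin, The complexity of rational synthesis, ICALP 2016, 121:1–121:15.
7. O. Kupferman and N. Shenwald, The complexity of LTL rational synthesis, TACAS 2022, LNCS 13243, 25–45.
8. V. Bruyère, J.-F. Raskin, A. Reynouard and M. van den Bogaard, The non-cooperative rational synthesis problem for subgame perfect equilibria and ω-regular objectives, arXiv:2412.08547, 2024.
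9. D. Berwanger, Admissibility in infinite games, STACS 2007, LNCS 4393, 188–199.
10. R. Brenguier, J.-F. Raskin and M. Sassolas, The complexity of admissibility in omega-regular games, CSL-LICS 2014.
11. R. Brenguier, J.-F. Raskin and O. Sankur, Assume-admissible synthesis, Acta Informatica 54, 41–83, 2017.
12. R. Stalnaker, On the evaluation of solution concepts, Theory and Decision 37, 49–73, 1994.
13. G. Bonanno and K. Nehring, On Stalnaker's notion of strong rationalizability and Nash equilibrium in perfect information games, Theory and Decision 45, 291–295, 1998.
14. G. Bonanno, Epistemic foundations of game theory, Handbook of Epistemic Logic, Chapter 9, College Publications, 2015.
15. B. L. Lipman, A note on the implications of common knowledge of rationality, Games and Economic Behavior 6(1), 114–129, 1994.
16. K. R. Apt and J. A. Zvesper, The role of monotonicity in the epistemic analysis of strategic games, arXiv:1010.5595, 2010.
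17. R. van der Meyden and N. V. Shilov, Model checking knowledge and time in systems with perfect recall, FSTTCS 1999, LNCS 1738, 432–445.
18. E. Grädel and M. Ummels, Solution concepts and algorithms for infinite multiplayer games, New Perspectives on Games and Interaction, 151–178, Amsterdam University Press, 2008.
19. M. O. Rabin, Decidability of second-order theories and automata on infinite trees, Trans. AMS 141, 1–35, 1969.
20. W. Thomas, Languages, automata, and logic, Handbook of Formal Languages, Vol. 3, 389–455, Springer, 1997.
21. R. Alur, S. La Torre and P. Madhusudan, Playing games with boxes and diamonds, CONCUR 2003, LNCS 2761.
22. P. Hunter and A. Dawar, Complexity bounds for regular games, MFCS 2005, LNCS 3618, 495–506.
23. N. Klarlund, Progress measures, immediate determinacy, and a subset construction for tree automata, Ann. Pure Appl. Logic 69, 243–268, 1994.
24. S. Miyano and T. Hayashi, Alternating finite automata on ω-words, Theoretical Computer Science 32, 321–330, 1984.
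25. N. Piterman, From nondeterministic Büchi and Streett automata to deterministic parity automata, Logical Methods in Computer Science 3(3), 2007.
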